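# The Price of Strategy-Proofness in Matching with Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matchmaker places $n$ children in $m$ homes. For each child, a caseworker and an algorithm rank the homes. A placement is *unanimous* if both find it acceptable and no other home beats it in both rankings. Highsmith (2024) showed that mechanisms which prioritize such placements are manipulable. We determine how much unanimity survives incentive constraints. Among randomized mechanisms that elicit rankings and are strategy-proof for caseworkers, the best worst-case fraction of the maximum number of unanimous placements is $\Theta(1/m+(\log n)/n)$. When $m=n$, it is $(1+o(1))(\log_2 n)/n$. Both rates are attained by letting caseworkers choose in turn from shortlists cut from the algorithm's ranking. When $m\ge 90n$, every such strategy-proof mechanism faces a problem in which all $n$ placements could be unanimous, yet in expectation at most $\log_2 n+9$ are. If $m\ge n$ and each child has at most $F\le\log_2 n$ unanimous homes, the best fraction is $\Theta(Fn^{-F/(F+1)})$.

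*Journal of Economic Literature Classification:* C78, D47, D82

## 1 Introduction

Organizations that assign people to scarce positions often hold two opinions about each assignment. One comes from a professional who knows the case, and the other from a predictive model. In foster care, a caseworker ranks homes for a child, and an algorithm ranks them by the chance that the placement will last.

Highsmith (2024) proposes a minimal way to respect both opinions: avoid a home whenever caseworker and algorithm agree that another home is better. The acceptable homes that pass this test are the child's unanimous homes. He constructs mechanisms that prioritize them and proves that no unanimous mechanism is strategy-proof. That result does not say how large the conflict is. If truthful reporting cost only a few unanimous placements, an agency could pay the cost and keep most of the benefit.

We show that, in the worst case, it costs nearly all of them, and we identify what can be saved. We allow randomized mechanisms that take rankings as input, and we require strategy-proofness only for caseworkers. Let $\rho(n,m)$ be the largest fraction of the maximum number of unanimous placements that such a mechanism can guarantee in expectation. Our main result (Theorem 1) gives

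$$\rho(n,m)=\Theta\Big(\frac1m+\frac{\log n}{n}\Big)\qquad\text{and}\qquad \rho(n,n)=(1+o(1))\frac{\log_2 n}{n}.$$

In a balanced market, a uniformly random matching already guarantees the fraction $1/n$. The best strategy-proof use of both rankings therefore improves on chance by a factor of about $\log_2 n$.

A simple mechanism attains the optimal order. Caseworkers are called in random order. For each one, the matchmaker draws a cutoff at random from the earlier picks and the outside option. The caseworker then chooses among the vacant homes that the algorithm ranks above this cutoff. A second mechanism learns which cutoffs to use and attains the optimal constant in balanced markets.

The impossibility does not rely on a shortage of homes or on truncated lists. With $m\ge90n$, it holds when all homes are acceptable and all children could be placed unanimously. Nor does it come from near misses. In such markets, every strategy-proof mechanism has a problem in which, in expectation, most children are unplaced or hold a home that $\lfloor n/32\rfloor$ others beat in both rankings (Theorem 2).

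Agreement between caseworker and algorithm does help. If $m\ge n$ and each child has at most $F\le\log_2n$ unanimous homes, the optimal fraction is $\Theta(Fn^{-F/(F+1)})$ (Theorem 3).

Last, we vary the incentive requirement in balanced markets (Proposition 3). Tolerating gains of $\varepsilon\ge n^{-1/2}$ from manipulation buys only a fraction $\Theta(\varepsilon)$. Under a suitable prior, no Bayes–Nash equilibrium of any game achieves more than a fraction $O(n^{-1/2})$. If the algorithm's rankings must also be elicited truthfully, child by child, then random matching is optimal up to a constant.

*Literature Contribution*—The model and the notion of unanimity are due to Highsmith (2024), whose impossibility results are qualitative and concern deterministic mechanisms. Acharya, Bansak, and Hainmueller (2022) give a strategy-proof priority mechanism subject to a floor on predicted outcomes. Biró and Gudmundsson (2021) maximize a planner's welfare over efficient matchings. In those two papers the planner knows her score for each match in advance. Whether a match is unanimous depends on the caseworker's private ranking.

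Methodologically, the closest work studies approximate welfare maximization with one ranking per agent. Filos-Ratsikas, Frederiksen, and Zhang (2014) and Adamczyk, Sankowski, and Zhang (2014) find an optimal truthful ratio of order $n^{-1/2}$. Chakrabarty and Swamy (2014) study related ordinal objectives. The case $F=1$ of Theorem 3 essentially counts first choices, and we do not regard its square-root rate as new. We also borrow from the first of these papers the device of counting agents whose optimal object is still vacant.

Several other ingredients are classical. Shortlisting as a compromise between two rankings appears in de Clippel, Eliaz, and Knight (2014). Lemma 2 is a form of Gibbard's (1977) conditions for strategy-proof lotteries. Our second mechanism uses multiplicative weights (Littlestone and Warmuth 1994). Its constant $1/\ln2$ is the one in de Bruijn and Erdős's (1949) theorem on the largest gap left by a sequence of points on a circle, and Lemma A.1 is a weighted relative of that theorem.

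*Paper Organization*—Section 2 gives the model. Section 3 presents the mechanisms and then the matching impossibility results. Section 4 concludes. Longer proofs are in the Appendix.

## 2 Preliminaries

There is a set $C$ of $n\ge2$ children and a set $H$ of $m\ge2$ homes. An *outcome* is a home or the outside option $\varnothing$. A matching $\mu$ gives each child an outcome and uses each home at most once.

Each child $c$ has two strict rankings of the outcomes: her caseworker's *preference* $\succ_c$ and the algorithm's *evaluation* $>_c$. We speak of the child as holding the preference and making choices. A *problem* $L$ specifies both rankings for every child.

A home $h$ is *unanimously acceptable* for $c$ if $h\succ_c\varnothing$ and $h>_c\varnothing$. Its set of *unanimous improvers* is

$$I(c,h)=\{h'\in H: h'\succ_c h\text{ and }h'>_c h\}.$$

The set $H^*(c)$ of *unanimous homes* consists of the unanimously acceptable homes without improvers. It is nonempty whenever some home is unanimously acceptable.

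Let $\mathrm{OPT}(L)$ be the largest number of children that one matching places in unanimous homes. When $\mathrm{OPT}(L)=n$, the unanimous matchings of Highsmith (2024) are exactly those that place every child in a unanimous home.

### 2.1 Mechanism Desiderata

A *mechanism* $\phi$ maps problems to lotteries over matchings. An *upper set* of a ranking consists of its first $i$ outcomes, for some $i\ge0$.

Fix the evaluations and the preferences of all children other than $c$. Write $x_c(U\mid\succ)$ for the probability that $c$ receives an outcome in $U$ when she reports $\succ$. The mechanism is *strategy-proof* if it always satisfies

$$x_c(U\mid\succ)\ge x_c(U\mid\succ')\quad\text{for all }\succ,\succ'\text{ and all upper sets }U\text{ of }\succ. \tag{1}$$

Equivalently, truth-telling is optimal for every utility function that represents the true preference. Any fixed lottery over deterministic strategy-proof mechanisms qualifies. Except in Proposition 3(iii), the matchmaker knows the evaluations.

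Let $u_r(\phi,L)$ be the expected number of children placed in a unanimously acceptable home with fewer than $r$ improvers. Then $u=u_1$ is the expected number of unanimous placements. Our object of study is

$$\rho(n,m)=\sup_{\phi\text{ strategy-proof}}\ \min_{L:\,\mathrm{OPT}(L)\ge1}\ \frac{u(\phi,L)}{\mathrm{OPT}(L)}.$$

Our mechanisms use only unanimously acceptable homes. Our impossibility results do not assume this, and they assume no efficiency, symmetry, or non-bossiness. All constants hidden in asymptotic notation are absolute.

### 2.2 Discussion: Why Neither Ranking Suffices

The two obvious strategy-proof mechanisms run a serial dictatorship on one of the rankings. Both can fail badly.

**Example 1.** The homes are $a$, $s_1,\dots,s_n$, and $z_1,\dots,z_n$, and all are acceptable. Child $c$ has

$$\succ_c:\ z_1,\dots,z_n,\ s_c,\ a,\ \dots\qquad\qquad >_c:\ a,\ s_1,\dots,s_n,\ z_1,\dots,z_n.$$

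Then $H^*(c)=\{z_1,s_c,a\}$, so $\mathrm{OPT}=n$. Serial dictatorship on preferences fills the $z$ homes and makes one unanimous placement. Random serial dictatorship on evaluations makes fewer than two in expectation.

If child $c$ may choose only among the homes evaluated above $z_1$, however, she chooses $s_c$. The design problem is to find such cutoffs without letting a child influence her own.

## 3 Results

### 3.1 The Structure of Unanimous Homes

Suppose that some homes are occupied and the rest are vacant. For an outcome $b$, the *shortlist of $c$ with cutoff $b$* is the set of vacant homes $h$ with $h>_c b$ and $h>_c\varnothing$. The child *picks* her favorite among the shortlisted homes and $\varnothing$.

Write her unanimous homes as $f_1\succ_c f_2\succ_c\cdots$, and put $f_0=\varnothing$. The evaluation ranks these in the opposite order, so $f_i>_c f_{i-1}$ for every $i\ge1$.

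**Lemma 1.** *The following hold.*

*i. If $f_i$ is vacant and the cutoff is $f_{i-1}$, then $c$ picks $f_i$.*

*ii. Suppose that some $s\in H^*(c)$ is shortlisted, and that fewer than $r$ occupied homes lie strictly between $s$ and the cutoff in $>_c$. Then $c$ picks a unanimously acceptable home with fewer than $r$ improvers.*

*Proof.* (i) Let $h$ be her favorite among all homes, vacant or not, evaluated above $f_{i-1}$. Since $h\succsim_c f_i$, it is unanimously acceptable. It has no improver, because an improver would also be evaluated above $f_{i-1}$. The unanimous homes evaluated above $f_{i-1}$ are $f_i,f_{i+1},\dots$, so $h=f_i$.

(ii) Her pick $h$ satisfies $h\succsim_c s\succ_c\varnothing$. Let $h'$ be an improver of $h$. Then $h'\succ_c s$, and since $s$ is unanimous, $s>_c h'$. Also $h'>_c h$, so $h'$ lies strictly between $s$ and the cutoff. It is occupied, since otherwise it would be shortlisted and she would not pick $h$. ∎

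### 3.2 Computing Strategy-Proof Matchings

Lemma 1 suggests using occupied homes as cutoffs. Our first mechanism draws one at random. Its parameter $B$ equals $1$ except in Section 3.4.

> **Algorithm 1. Random Cutoff Dictatorship (RCD)**
>
> Input: an integer $B\ge1$. Order the children uniformly at random and set $b_0=\varnothing$.
>
> **Round $j=1,\dots,n$:** Draw $i$ uniformly from $\{0,\dots,\lceil j/B\rceil-1\}$. Offer the next child her shortlist with cutoff $b_i$. If it is empty, use the cutoff $\varnothing$ instead. Assign her pick to her and call it $b_j$.

When all homes are unanimously acceptable, RCD places $\min(n,m)$ children.

**Proposition 1.** *RCD is strategy-proof. If $k=\mathrm{OPT}(L)\ge1$, then:*

*i. $u\ge1$;*

*ii. if $B=1$, then $u\ge\frac kn(\ln k-2)$;*

*iii. if $k\ge4$ and every child has at most $F$ unanimous homes, then $u\ge\frac{kB}{2n}\ln\big(\lfloor k/4\rfloor/B^F\big)$.*

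*Proof.* In the Appendix. ∎

The logarithm in (ii) is a harmonic sum. A child called in round $j$ who still has a vacant unanimous home receives a suitable cutoff with probability at least $1/j$.

To improve $\ln n$ to $\log_2n$, we choose cutoffs more carefully. A *gap* of $c$ is a maximal nonempty set of vacant homes that are consecutive in $>_c$ and evaluated above $\varnothing$. Its cutoff is the outcome immediately below it. By Lemma 1(ii), that cutoff yields a unanimous placement whenever the gap contains a unanimous home.

The next mechanism rehearses the market to learn which gaps to offer. For $n\ge4$, put

$$\Lambda=\log_2n,\qquad \delta=1/\Lambda,\qquad \beta=(2-2^\delta)^{1/(1-\delta)},\qquad \eta=1-\beta,$$

$$T=\lceil\Lambda\log_2m\rceil,\qquad N=\lfloor n/(T\Lambda^2)\rfloor,\qquad\theta=(\eta N)^{-\delta}.$$

If $n<4$ or $\eta N<2$, the mechanism simply runs RCD.

> **Algorithm 2. Adaptive Cutoff Dictatorship (ACD)**
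>
> Order the children uniformly at random, and draw $R$ uniformly from $\{1,\dots,T\}$. For every child $c$, give weight $w_c(h)=1$ to each home $h>_c\varnothing$.
>
> **Stage $1,\dots,R$:** Declare all homes vacant, and run $N$ rounds as follows.
>
> 1. For every child $c$ who has a gap, select a gap of largest total $w_c$-weight and multiply her weights on it by $\beta$.
> 2. Call the next child who has never been called. She picks from the shortlist with the cutoff of her selected gap, or receives $\varnothing$ if she has no gap. A picked home becomes occupied.
>
> At the end of the stage, multiply every child's weight on every occupied home by $\delta\theta$.
>
> **Assignment:** Children called before stage $R$ receive $\varnothing$. The picks of stage $R$ are final. The remaining children then pick in order with cutoff $\varnothing$.

The rehearsals leave at most $n/(\log_2n)^2$ children unplaced. ACD serves to identify the optimal constant, while RCD is the more practical mechanism.

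**Proposition 2.** *ACD is strategy-proof. There is an absolute constant $K$ such that, on every problem,*

$$u\ge\frac{\mathrm{OPT}(L)}{n}\big(\log_2n-K\log_2\log_2(mn)\big).$$

*Proof.* In the Appendix. ∎

### 3.3 Strategic Incentives

A general mechanism can tailor each child's options to the reports of all other children. We show that this freedom does not improve the guarantee.

Fix the evaluations. Condition (1) is preserved when we average over any fixed distribution of the other children's preferences. In this subsection, $x$ is any family of lotteries satisfying (1).

**Lemma 2.** *If every outcome above $h$ in $\succ'$ is also above $h$ in $\succ$, then $x(h\mid\succ')\ge x(h\mid\succ)$.*

*Proof.* Let $\nu(U)$ be the largest probability of $U$ under any report. By (1), every report that has $U$ as an upper set attains $\nu(U)$. Let $A'\subseteq A$ be the sets above $h$ in $\succ'$ and $\succ$. Take a ranking $\succ''$ that lists $A'$, then $A\setminus A'$, then $h$. Then

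$$x(h\mid\succ'')=\nu(A\cup\{h\})-\nu(A)=x(h\mid\succ),$$

and

$$x(h\mid\succ')=\nu(A'\cup\{h\})-\nu(A')\ge x(A'\cup\{h\}\mid\succ'')-x(A'\mid\succ'')=x(h\mid\succ'').\quad∎$$

In particular, moving some outcomes up in a report weakly lowers the probability of each other outcome.

*Tree rankings*—Arrange some homes as the nodes of a rooted binary tree. At every node $v$, the evaluation ranks the left subtree first, then $v$, then the right subtree. All homes are evaluated above $\varnothing$.

The *base preference* $\succ^0$ lists the nodes before all other homes and puts $\varnothing$ last. At every node $v$, it ranks $v$ first, then the right subtree, then the left subtree. Under $\succ^0$, a node $v$ is an improver of a node $v'$ exactly when $v'$ is in the right subtree of $v$.

For a node $t$, let $P_t$ be the path from the root to $t$, including both ends. Let $D_t$ be the set of nodes at which this path turns right. Obtain $\succ^t$ from $\succ^0$ by moving the nodes of $D_t$ down to immediately after $t$, deepest first.

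**Example 2.** Take the complete tree with root $4$, middle nodes $2,6$, and leaves $1,3,5,7$. The evaluation is $1,2,\dots,7$. For $t=5$ we have $P_t=\{4,6,5\}$, $D_t=\{4\}$, and

$$\succ^0:\ 4,6,7,5,2,3,1\qquad\qquad\succ^5:\ 6,7,5,4,2,3,1.$$

**Lemma 3.** *For every node $t$:*

*i. every node of $P_t$ is unanimous under $\succ^t$;*

*ii. $x(h\mid\succ^t)\ge x(h\mid\succ^0)$ for every outcome $h\notin D_t$;*

*iii. $x(Z\mid\succ^t)\le x(Z\mid\succ^0)$ for every set of outcomes $Z\supseteq D_t$.*

*Proof.* (i) On $P_t$, the ranking $\succ^t$ lists the left-turn nodes from shallow to deep, then $t$, then the right-turn nodes from deep to shallow. This is the reverse of the evaluation, so no path node improves on another. Any other home preferred to a path node lies in the right subtree of a left-turn node, which improves on it. By transitivity, it cannot improve on a path node.

Part (ii) is Lemma 2. Part (iii) follows by summing (ii) over the complement of $Z$. ∎

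Thus, by reporting $\succ^t$, a child tells the mechanism that the path $P_t$ is unanimous for her. Yet the mechanism cannot place her there more often than if she had reported $\succ^0$. With $n$ children competing, the base report receives each home with probability about $1/n$ at most, and a path in a balanced tree of size about $n$ has about $\log_2n$ nodes. Making this argument precise gives our main result.

**Theorem 1.** *There is an absolute constant $K$ such that, for all $n,m\ge2$,*

$$\frac{\log_2n-K\log_2\log_2(mn)}{n}\ \le\ \rho(n,m)\ \le\ \frac{\log_2n}{n}+\frac{K}{\min(n,m)}.$$

*In particular, $\rho(n,n)=(1+o(1))(\log_2n)/n$, and ACD attains this rate. Moreover, $\rho(n,m)=\Theta(1/m+(\log n)/n)$ for all $n,m\ge2$, and RCD with $B=1$ attains this order.*

*Proof.* In the Appendix. ∎

The two displayed bounds agree asymptotically whenever $m\log n/n\to\infty$ and $\log\log m=o(\log n)$.

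The same construction applies when every child could be placed unanimously, and when a limited number of improvers is tolerated.

**Theorem 2.** *Let $r$ be an integer with $1\le r\le n$.*

*i. If $m\ge90n$, then for every strategy-proof $\phi$ there is a problem $L$ with $\mathrm{OPT}(L)=n$ and*

$$u_r(\phi,L)\le r\big(\log_2(n/r)+9\big).$$

*In this problem all children have the same evaluation, and all homes are unanimously acceptable.*

*ii. Some strategy-proof mechanism has $u_r\ge\frac r2\ln\big(1+\frac n{4r}\big)$ whenever $\mathrm{OPT}(L)=n$.*

*Proof.* In the Appendix. ∎

Both bounds have order $r\log(2n/r)$. For $r=1$, a unanimous mechanism given truthful reports makes $n$ unanimous placements, while the strategy-proof mechanism makes at most $\log_2n+9$. For $n\ge32$ and $r=\lfloor n/32\rfloor$, the bound in (i) is at most $14n/32<n/2$.

Every ranking in the proof of (i), including the auxiliary ranking of Lemma 2, can have $\varnothing$ last. Forbidding truncation therefore does not help.

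### 3.4 Limited Disagreement

The size of $H^*(c)$ measures disagreement. If caseworker and algorithm share an acceptable favorite, it is one. If all homes are acceptable and they rank them in opposite orders, it is $m$.

Define $\rho_F(n,m)$ like $\rho(n,m)$, but take the minimum only over problems in which every child has at most $F$ unanimous homes. Strategy-proofness is still required on all rankings.

**Theorem 3.** *For $m\ge n\ge2$ and every integer $F$ with $1\le F\le\log_2n$,*

$$\rho_F(n,m)=\Theta\big(Fn^{-F/(F+1)}\big).$$

*RCD attains this order with $B=\max\{1,\lfloor n^{1/(F+1)}/4\rfloor\}$.*

*Proof.* In the Appendix. ∎

For $F=1,2,3$, the rates are $n^{-1/2}$, $n^{-2/3}$, and $n^{-3/4}$. At $F=\lfloor\log_2n\rfloor$ the rate reaches the unrestricted value. The closer the agreement, the more the mechanism concentrates its cutoffs on the earliest picks.

### 3.5 Other Incentive Requirements

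A mechanism is *$\varepsilon$-strategy-proof* if (1) holds up to an additive error $\varepsilon$. It is *doubly strategy-proof* if it is strategy-proof and (1) also holds for each child's evaluation, with all other rankings fixed.

**Proposition 3.** *Let $m=n\ge5$.*

*i. For $n^{-1/2}\le\varepsilon\le1$, the best worst-case ratio $u/\mathrm{OPT}$ of an $\varepsilon$-strategy-proof mechanism is $\Theta(\varepsilon)$.*

*ii. There are a common evaluation and a distribution of von Neumann–Morgenstern utilities with the following property. If children draw their utilities privately and independently from it, then $\mathbb E[\mathrm{OPT}]=\Omega(n)$. Yet every Bayes–Nash equilibrium of every game form whose outcomes are matchings yields $O(\sqrt n)$ unanimous placements in expectation.*

*iii. The best worst-case ratio of a doubly strategy-proof mechanism is $\Theta(1/n)$.*

*Proof.* In the Appendix. ∎

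In (ii), unanimity is measured by true preferences. The statement covers manipulable mechanisms, including the unanimous ones. Incomplete information alone therefore does not restore unanimity in equilibrium.

## 4 Conclusion

In a large balanced market, the best strategy-proof ordinal mechanism guarantees a share of about $(\log_2n)/n$ of the attainable unanimous placements. Serial choice from algorithmic shortlists achieves this share, and letting each child's options depend on all other reports gives no asymptotic improvement. Closer agreement between caseworkers and the algorithm improves the guarantee at the rate in Theorem 3.

These are worst-case statements about unanimity. They do not measure placement stability, and typical markets may be far easier. We leave open the best guarantee of a deterministic mechanism, the sharp constant when $m$ is exponentially large, and whether the bound in Proposition 3(ii) is tight.

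## A Proofs

For the positive results, fix a set $C^*$ of $k=\mathrm{OPT}(L)$ children with distinct *targets* $s(c)\in H^*(c)$.

Suppose that children are called in uniformly random order. Given the history before round $j$, let $p_j(c)$ be the probability that $c$ would pick a unanimous home if she were called next. Each uncalled child is next with probability at least $1/n$. Hence the expected number of unanimous picks in any fixed set of rounds is at least

$$\frac1n\,\mathbb E\sum_j\ \sum_{c\text{ not called before }j}p_j(c), \tag{2}$$

where $j$ ranges over those rounds. The same holds for picks with fewer than $r$ improvers.

We also use, for positive integers $J$ and $B$,

$$\sum_{j=1}^J\frac1{\lceil j/B\rceil}\ge\int_0^J\frac{dz}{1+z/B}=B\ln(1+J/B). \tag{3}$$

### Proof of Proposition 1

For fixed random draws, a child's shortlist does not depend on her report, and she receives her favorite option. So RCD is strategy-proof.

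(i) Consider the first child called who has a unanimously acceptable home. All earlier picks are $\varnothing$, so her cutoff is $\varnothing$ and all homes are vacant. She picks $f_1$ by Lemma 1(i).

(ii) Before round $j$, at least $k-2(j-1)$ children of $C^*$ are uncalled and have a vacant target. For such a child, consider the first outcome below $s(c)$ in $>_c$ that is occupied or equals $\varnothing$. It is drawn as the cutoff with probability at least $1/j$, so $p_j(c)\ge1/j$ by Lemma 1(ii). With $J=\lceil k/2\rceil$, (2) gives

$$nu\ge\sum_{j=1}^J\frac{k-2j+2}{j}=(k+2)\sum_{j=1}^J\frac1j-2J\ge k\ln(k/2)-k\ge k(\ln k-2).$$

(iii) Let $J=\lfloor k/4\rfloor$. In every run, at least $k-2J\ge k/2$ children of $C^*$ are uncalled and have a vacant target after round $J$. Fix a run and such a child $c$, and write $s(c)=f_g$, where $g\le F$.

Put $t_0=0$. For $1\le i\le g$, let $t_i$ be the round in which $f_i$ is picked, or $J$ if it is not picked by round $J$. Thus $t_g=J$.

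For $j\le J$, take the first $i$ with $t_i\ge j$. Then $t_{i-1}<j$, so $f_{i-1}=b_{t_{i-1}}$, and $f_i$ is vacant before round $j$. If $j>Bt_{i-1}$, the index $t_{i-1}$ can be drawn in round $j$. Lemma 1(i) then gives $p_j(c)\ge1/\lceil j/B\rceil$.

The remaining rounds lie in the intervals $(t_{i-1},Bt_{i-1}]$ with $2\le i\le g$. Each interval contributes at most $\sum_{t<j\le Bt}B/j\le B\ln B$ to the sum in (3), where $t=t_{i-1}\ge1$. Therefore

$$\sum_{j\le J}p_j(c)\ge B\ln(1+J/B)-(F-1)B\ln B\ge B\ln(J/B^F).$$

If the last expression is negative, there is nothing to prove. Otherwise (2) gives the claim. ∎

### Proof of Proposition 2

Fix the order and $R$. A child called before stage $R$ receives $\varnothing$ whatever she reports. Every other child picks from a shortlist that does not depend on her report. So ACD is strategy-proof.

Put $\gamma=\ln(1/\beta)$. Taylor expansion gives $\gamma=\delta\ln2+O(\delta^2)$ and $\eta=\Theta(\delta)$. If $n<4$ or $\eta N<2$, then $n=O(\Lambda^4\log m)$, and the claimed bound is nonpositive for large $K$. Assume from now on that neither case occurs. Then $1/2\le\theta<1$.

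For the analysis, run all $T$ stages. This is possible because $TN\le n$, and the resulting process is independent of $R$.

**Lemma A.1.** *Each stage multiplies a child's total weight by at most $(1+\delta)\theta$.*

*Proof.* Let $W$ be her total weight at the start of the stage, when she has at most one gap. Define

$$\Phi=\sum_{\text{gaps }G}w_c(G)^{1-\delta},$$

which starts at $W^{1-\delta}$.

Consider a round in which her heaviest gap has weight $M$. Step 1 lowers $\Phi$ by

$$(1-\beta^{1-\delta})M^{1-\delta}=(2^\delta-1)M^{1-\delta}.$$

Step 2 replaces at most one gap, of weight $w\le M$, by at most two gaps of total weight at most $w$. By concavity, this raises $\Phi$ by at most $(2^\delta-1)w^{1-\delta}$. So $\Phi$ does not increase over a round.

The weight of the heaviest gap never increases within the stage, and a round removes at least $\eta M$ from the total weight of the gaps. After $N$ rounds, every gap therefore has weight at most $W/(\eta N)$. The total weight of vacant homes is then at most

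$$\Phi\cdot\Big(\frac W{\eta N}\Big)^\delta\le\theta W.$$

After the final update, the occupied homes have total weight at most $\delta\theta W$. ∎

For $c\in C^*$, let $A_c$ count the rounds, over all stages, in which her selected gap contains $s(c)$. Let $z_c$ count the stages in which $s(c)$ is picked. The final weight of $s(c)$ is at most her final total weight, so

$$\beta^{A_c}(\delta\theta)^{z_c}\le m\big((1+\delta)\theta\big)^T.$$

Take logarithms, and use $\ln m\le\delta T$, $\ln(1+\delta)\le\delta$, and $\theta\ge1/2$. We get

$$\gamma A_c\ge\delta T\big(\ln(\eta N)-2\big)-z_c\ln(2\Lambda).$$

Since $\delta/\gamma=(1+O(\delta))/\ln2$ and $\delta\ln(\eta N)\le1$, it follows that

$$\frac{A_c}{T}\ge\log_2(\eta N)-O(1)-O(\Lambda^2)\frac{z_c}{T}. \tag{4}$$

Suppose first that $k\ge n/\Lambda$. Let $C'\subseteq C^*$ consist of the children not called in any of the $T$ stages. Then $|C'|\ge k-TN$. Because targets are distinct, $\sum_c z_c\le TN$.

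By Lemma 1(ii), $p_j(c)=1$ whenever the selected gap contains $s(c)$. Apply (2) to each stage, average over $R$, and use (4):

$$nu\ge\mathbb E\sum_{c\in C'}\frac{A_c}{T}\ge k\log_2(\eta N)-TN\Lambda-O(k)-O(\Lambda^2N).$$

We have $\Lambda^2N\le TN\Lambda\le n/\Lambda\le k$, so all error terms are $O(k)$. Finally,

$$\log_2(\eta N)\ge\log_2n-4\log_2\Lambda-\log_2\log_2m-O(1),$$

which proves the bound in this case.

Now suppose that $1\le k<n/\Lambda$. A fixed child of $C^*$ avoids the stages before $R$ with probability at least $1-\Lambda^{-2}$. In that event, consider the first child called from stage $R$ onward who has a unanimously acceptable home. All homes are vacant and her cutoff is $\varnothing$, so she picks $f_1$. Hence $u/k\ge(1-\Lambda^{-2})\Lambda/n\ge(\Lambda-1)/n$. ∎

### The distribution behind Theorems 1 and 2

**Lemma A.2.** *Let $1\le r\le n$ be an integer, $q=\lceil\log_2(n/r)\rceil$, and $\ell=2^d$ for an integer $d\ge0$. Suppose that $m\ge2\ell+(r-1)2^q$. Let $0<\lambda\le1$ satisfy $\lambda n\le\ell/22$. There is a distribution over problems, with a common evaluation and all homes unanimously acceptable, such that*

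$$\mathbb E[\mathrm{OPT}]\ge\lambda n-1/\ell$$

*and every strategy-proof mechanism has*

$$\mathbb E[u_r]\le r+\lambda r\big(\log_2(n/r)+7\big).$$

*Proof.* Take the complete binary tree with $\ell$ leaves and root at depth $0$. Add one further item, the *anchor*. The anchor and each node of depth less than $q$ stand for a group of $r$ homes. The homes of a group are ranked consecutively, in one fixed order, in the evaluation and in all preferences below. Each other node is a single home. This uses at most $2\ell+(r-1)2^q$ homes. Any remaining homes come just before $\varnothing$, which is always last.

Use the tree rankings of Section 3.3. The evaluation puts the anchor first, while $\succ^0$ and $\succ^t$ put it just after the tree. Lemma 3 and its proof apply to groups, with part (i) referring to the first home of each group.

Each child independently draws a uniform leaf $t$. Independently of her leaf, she is *active* with probability $\lambda$.

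- An active child's preference is $\succ^t$ with the anchor moved up to immediately after the least preferred node of $P_t$.
- An inactive child's preference is $\succ^t$ with the anchor moved to the top.

**Claim 1:** $\mathbb E[\mathrm{OPT}]\ge\lambda n-1/\ell$.

For an active child, the first home of every node of $P_t$ is unanimous. Match as many active children as possible to distinct nodes on their paths.

A nonempty union of such paths is a subtree $Q$ that contains the root and has $s\ge d+1$ nodes. Let $n_Q$ count the active children whose leaves lie in $Q$. By the deficiency form of Hall's theorem, at most $\sum_Q(n_Q-|Q|)^+$ active children are left over.

Each child is counted in $n_Q$ with probability at most $\lambda s/\ell$. Therefore

$$\mathbb E(n_Q-s)^+\le\mathbb E\binom{n_Q}{s}\le\binom ns\Big(\frac{\lambda s}\ell\Big)^s\le\Big(\frac{e\lambda n}{\ell}\Big)^s\le8^{-s}.$$

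There are at most $4^s$ binary trees with $s$ nodes. So the expected number left over is at most $\sum_{s\ge d+1}2^{-s}=1/\ell$. This proves the claim.

Let $Z_t$ consist of $P_t$ and, if $q\le d$, all descendants of the node of $P_t$ at depth $q$.

**Claim 2:** A home with fewer than $r$ improvers belongs to the anchor or, if the child is active, to $Z_t$.

Every home that the child ranks after the anchor has the anchor's $r$ homes as improvers. This settles inactive children and the homes outside the tree.

For an active child, a node $v\notin Z_t$ branches off $P_t$ at a node $w$ of depth less than $q$. If the path turns left at $w$, then $v$ is in the right subtree of $w$, and the $r$ homes of $w$ are improvers. If the path turns right, then she ranks $v$ after the anchor. This proves the claim.

Now let $x_c$ be the lotteries of child $c$, averaged over the other children's draws. For a node $v$, define

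$$X(v)=\sum_c x_c(v\mid\succ^0),\qquad W(v)=\sum_c\mathbb E_t\,x_c(v\mid\succ^t).$$

Let $Y(v)$ be the expected number of children actually placed at $v$. Feasibility gives $Y(v)\le r$ and $\sum_vY(v)\le n$.

A child's actual preference arises from $\succ^t$ by moving the anchor up. By Lemma 2, every outcome outside the anchor weakly loses probability, and the total loss is at most her new probability of the anchor. The anchor holds at most $r$ children. Hence $\Delta(v)=W(v)-Y(v)$ satisfies

$$\Delta(v)\ge0,\qquad\sum_v\Delta(v)\le r.$$

For a node $v$ at depth $i$, put $\pi(v)=\Pr(v\in Z_t)=2^{-\min(i,q)}$. We have $\Pr(v\in D_t)\le2^{-i-1}\le\pi(v)/2$. Lemma 3(ii) then gives $W(v)\ge(1-\pi(v)/2)X(v)$, and so

$$X(v)\le(1+\pi(v))\big(Y(v)+\Delta(v)\big).$$

An active child with leaf $t$ is placed in $Z_t$ with probability at most $x_c(Z_t\mid\succ^t)$. By Lemma 3(iii), this is at most $x_c(Z_t\mid\succ^0)$. Claim 2 now yields

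$$\mathbb E[u_r]\le r+\lambda\sum_v\pi(v)X(v)\le r+\lambda\sum_v\pi(v)(1+\pi(v))\big(Y(v)+\Delta(v)\big).$$

We bound the last sum in three parts.

- The terms in $Y$ at depths less than $q$ total at most $r\sum_{i<q}(1+2^{-i})\le r(q+2)$.
- The other terms in $Y$ total at most $2\cdot2^{-q}n\le2r$.
- The terms in $\Delta$ total at most $2r$.

The sum is therefore at most $r(q+6)\le r(\log_2(n/r)+7)$. ∎

### Proof of Theorem 1

The lower bound is Proposition 2.

For the upper bound, apply Lemma A.2 with $r=1$. Take the largest power of two $\ell$ with $2\ell\le m$, and choose $\lambda$ so that $\kappa:=\lambda n=\min(n,\ell/22)$. Then $\kappa\ge\min(n,m)/88$.

If $\kappa<2$, the bound follows from $\rho\le1$. Otherwise, a mechanism's worst-case ratio is at most

$$\frac{\mathbb E[u]}{\mathbb E[\mathrm{OPT}]}\le\Big(\frac1\kappa+\frac{\log_2n+7}{n}\Big)\Big(1+\frac1{\kappa-1}\Big)\le\frac{\log_2n}{n}+O(1/\kappa).$$

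This also gives $\rho(n,m)=O(1/m+(\log n)/n)$.

For RCD with $B=1$, Proposition 1(i) gives $u/k\ge1/\min(n,m)$. It also gives $u/k\ge(\ln n)/n$ when $k\le n/\ln n$. For larger $k$, Proposition 1(ii) gives $u/k\ge(\ln n-\ln\ln n-2)/n$. Together these bounds give a ratio of $\Omega(1/m+(\log n)/n)$. ∎

### Proof of Theorem 2

(i) Apply Lemma A.2 with $\lambda=1$ and a power of two $\ell\in[22n,44n)$. There are enough homes because $2\ell+(r-1)2^q\le90n$.

Since $\mathbb E[n-\mathrm{OPT}]\le1/\ell$, the event $\mathrm{OPT}=n$ has probability at least $1-1/\ell$. Some problem in this event therefore has

$$u_r\le\frac{\ell}{\ell-1}\,r\big(\log_2(n/r)+8\big)\le r\big(\log_2(n/r)+9\big),$$

where we used $\log_2n+8\le22n-1$.

(ii) Call the children in uniformly random order. In round $j$, list the occupied homes that the called child's evaluation puts above $\varnothing$, in evaluation order. Draw her cutoff uniformly from $\varnothing$ and the homes in positions $r,2r,\dots$ of this list, and assign her pick to her. There are at most $\lceil j/r\rceil$ candidate cutoffs. The mechanism is strategy-proof for the same reason as RCD.

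If her target is vacant, then fewer than $r$ occupied homes separate it from the first candidate below it. By Lemma 1(ii), she obtains a unanimously acceptable home with fewer than $r$ improvers with probability at least $1/\lceil j/r\rceil$.

Before each round $j\le\lceil n/4\rceil$, at least $n/2$ uncalled children have vacant targets. Now (2) and (3) give $u_r\ge\frac r2\ln(1+\frac n{4r})$. ∎

### Proof of Theorem 3

Put $y=n^{1/(F+1)}$. The claimed order is $F/y^F=Fy/n$.

*Lower bound.* If $y<4$, then $B=1$ and $Fy/n\le4(\log_2n)/n$, so Theorem 1 applies.

Let $y\ge4$, so that $y/8\le B\le y/4$. If $k\le8y^F/F$, Proposition 1(i) gives $u/k\ge F/(8y^F)$. Otherwise $k\ge8$ and

$$\lfloor k/4\rfloor\ge k/8\ge y^F/F\ge(y/2)^F\ge(2B)^F.$$

Proposition 1(iii) then gives $u/k\ge BF\ln2/(2n)=\Omega(Fy/n)$.

*Upper bound.* Let $d=\lceil Fy\rceil$. Consider the binary tree of all sequences of fewer than $d$ turns that contain at most $F-1$ left turns. Counting only sequences with exactly $F-1$ left turns shows that it has at least

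$$\binom dF\ge(d/F)^F\ge y^F$$

nodes. Delete leaves one at a time until $M=\lfloor y^F\rfloor\le m$ nodes remain. Use the tree rankings, with all other homes after the nodes in both rankings.

Each child is independently active with probability $\lambda=M/(2n)\le1/2$.

- An inactive child has preference $\succ^0$. Her unanimous homes are the at most $F$ nodes reached without a right turn.
- An active child draws a uniform node $t$. Her preference is $\succ^t$ with $\varnothing$ moved up to immediately after $t$. Her unanimous homes are $t$ and the at most $F-1$ left-turn nodes of $P_t$.

Every resulting problem thus has at most $F$ unanimous homes per child. Counting the distinct nodes drawn gives

$$\mathbb E[\mathrm{OPT}]\ge M\Big(1-\big(1-\tfrac1{2n}\big)^n\Big)\ge M/3.$$

Average each child's lotteries over the other children's draws. She reports $\succ^0$ with probability at least $1/2$, so feasibility gives $\sum_cx_c(v\mid\succ^0)\le2$ for every node $v$.

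By Lemmas 2 and 3(iii), an active child with node $t$ is placed in $P_t$ with probability at most $x_c(P_t\mid\succ^0)$. Each path has at most $d$ nodes. The inactive children share the same unanimous homes, so together they contribute at most $F$. Hence

$$\mathbb E[u]\le F+2\lambda d\le F+\frac{Fy+1}{y}\le2F+1.$$

The worst-case ratio is at most $3(2F+1)/M=O(F/y^F)$. ∎

### Proof of Proposition 3

We use twice the fact that $n$ independent uniform draws from $M\le n$ homes contain at least $(1-1/e)M$ distinct homes in expectation.

Parts (i) and (ii) share a construction. Let $q=\lfloor\sqrt n\rfloor$, and form $q$ blocks of $q$ homes. The common evaluation lists blocks $1,\dots,q$. Call the first home of each block its *head*. Any other homes, followed by $\varnothing$, come last in all rankings.

Each child independently draws a uniform non-head home $s$ from the blocks. Her preference lists blocks $q,\dots,1$, each internally in evaluation order, except that $s$ moves to the top of its block. Her unanimous homes are $s$ and the $q$ heads. Thus $\mathbb E[\mathrm{OPT}]=\Omega(n)$.

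The heads account for at most $q$ unanimous placements. It remains to bound the probability that a child is placed in the block of her own $s$. Let $p_j$ be her probability of a home in blocks $j,\dots,q$, averaged over the other children, and put $p_{q+1}=0$. Her probability of block $j$ is $p_j-p_{j+1}$.

**(i)** The union of blocks $j,\dots,q$ is an upper set for every type. Fix a type $s_0$. Then $\varepsilon$-strategy-proofness gives $|p_j(s)-p_j(s_0)|\le\varepsilon$.

The block of $s$ is uniform, and the block probabilities of type $s_0$ sum to at most one. So a child is placed in the block of her own $s$ with probability at most $1/q+2\varepsilon$. Hence $\mathbb E[u]\le q+n/q+2\varepsilon n=O(\varepsilon n)$.

Conversely, choose a matching attaining $\mathrm{OPT}$ with probability $\varepsilon$, and run RCD otherwise. This is $\varepsilon$-strategy-proof and has ratio at least $\varepsilon$.

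**(ii)** Each child also draws $g$ uniformly from $[1,2]^q$, independently of $s$. Give a home in block $j$ the utility $g_1+\dots+g_j$, and give all other outcomes utility $0$. Then add to each outcome a term in $[0,n^{-2}]$ that breaks ties according to her ranking. These utilities represent that ranking.

Fix an equilibrium and a child. Let $\Pi\subseteq[0,1]^q$ be the set of vectors $p$ that she can induce against the other children's strategies. By independence, $\Pi$ does not depend on her type. For $g\in\mathbb R^q$, put $V(g)=\sup_{p\in\Pi}g\cdot p$.

Her equilibrium vector satisfies $g\cdot p(s,g)\ge V(g)-n^{-2}$. With $a=1/n$ and $e_j$ the $j$th unit vector, it follows that

$$\frac{V(g)-V(g-ae_j)-a^2}{a}\le p_j(s,g)\le\frac{V(g+ae_j)-V(g)+a^2}{a}.$$

This interval does not depend on $s$. Its length is $\big(D(g)-D(g-ae_j)\big)/a+2a$, where

$$D(g)=V(g+ae_j)-V(g)\in[0,a].$$

The integral of $D(g)-D(g-ae_j)$ over $g_j\in[1,2]$ telescopes to at most $a^2$. So the expected length is at most $3/n$.

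Now compare type $(s,g)$ with $(s_0,g)$, as in (i). The child is placed in the block of her own $s$ with probability at most $1/q+6/n$. The expected number of unanimous placements is at most $q+n/q+6=O(\sqrt n)$.

**(iii)** Draw a uniform perfect matching, and cancel the placements that are not unanimously acceptable. This mechanism is doubly strategy-proof and has $u=\sum_c|H^*(c)|/n\ge\mathrm{OPT}/n$.

For the upper bound we use Gibbard's (1977) theorem. Consider a map from all profiles of strict rankings of a finite set to lotteries on that set. If it is strategy-proof in the sense of (1) for every voter, then it is a fixed probability mixture of maps of two kinds. Maps of the first kind depend on only one voter's ranking. Maps of the second kind are supported on a fixed pair of alternatives.

Let $q=\lfloor(n-3)/2\rfloor$. Take two homes $a,b$ and a set $G$ of $2q+1$ others. Each child independently partitions $G$ uniformly into $G_1$, $G_2$, and $\{s\}$, with $|G_1|=|G_2|=q$. Her rankings are

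$$\succ_c:\ a,\ G_1\cup\{s\},\ b,\ G_2\qquad\qquad >_c:\ b,\ G_2\cup\{s\},\ a,\ G_1.$$

Each set is listed according to one fixed order of $G$. Any remaining home comes next, and $\varnothing$ is last. Her unanimous homes are $a$, $b$, and $s$, so $\mathbb E[\mathrm{OPT}]=\Omega(n)$.

Fix the other children's rankings, and apply Gibbard's theorem to her outcome, with her two rankings as the voters. Given either ranking alone, $s$ is uniform on $q+1$ homes. So a map of the first kind selects $s$ with probability at most $1/(q+1)$. A fixed pair contains $s$ with probability at most $2/(2q+1)$. Therefore

$$\mathbb E[u]\le2+\frac{2n}{2q+1}=O(1),$$

and the worst-case ratio is $O(1/n)$. ∎
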